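\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\1}{\mathbf 1}
\newcommand{\gall}{\gamma_{\mathrm{all}}}
\newcommand{\gpoly}{\gamma_{\mathrm{poly}}}
\newcommand{\SeeProof}[1]{\par\noindent See Appendix~\ref{#1} for the proof.\par}

\title{The Computational Cost of E-Backtesting Expected Shortfall\\ without Value-at-Risk Forecasts}
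\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected Shortfall (ES) forecasts can be backtested without Value-at-Risk (VaR) forecasts by minimizing a betting statistic over a model for the VaR. We study when such a backtest can run in polynomial time. For location--scale VaR models with a coefficient bound, including ARMA-GARCH models of all orders, we give an exactly computable e-process and a finite-sample power bound. Its validity requires positive reports and a location term that is at most half of the VaR. We then consider bounded losses with bounded conditional densities, whose VaR is a known nonconstant continuous function \(g\) of a fixed number of bounded linear indices in \(k\) normalized predictors. A fixed amount of under-reporting can be detected in \(O(1)\) days with VaR forecasts and in \(O(k)\) days without them. A polynomial-time e-process detects it in \(k^{\max\{1,D/2\}}\) days, up to logarithms, where \(D\) is the least degree of polynomials that weakly separate the two sides of each level set of \(g\). Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, no smaller exponent works for all values of the constants, and no exponent works when \(D=\infty\). Under the same conjecture, the location condition cannot be dropped: with an AR(\(k\))-GARCH(1,1) VaR, no valid polynomial-time backtest detects average under-reporting of \(k^{-2}\) in the worst case, although polynomially many observations suffice.
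\end{abstract}

\section{Introduction}

Banks that use internal models for market risk hold capital against the Expected Shortfall (ES) of their trading losses. A supervisor must judge from realized losses whether the reported ES is high enough, and would like to do so continuously. E-processes suit this task because their error guarantee does not depend on when monitoring stops.

The task is simple when the bank also reports its Value-at-Risk (VaR). Although ES is not elicitable \citep{G11}, the pair of VaR and ES is \citep{FZ16}, and the e-backtest of \citet{WWZ26} needs no model for the losses. \citet{WY26} ask what can be done when only ES is reported. They assume an AR(1)-GARCH(1,1) structure for the conditional VaR and take the infimum of the betting capital over its parameters. The infimum is an e-process, but it is the value of a nonconvex problem. Their implementation replaces it by a minimum over a dense grid, whose error guarantee holds in the limit of grid refinement, and their power result treats the parameters of the recursions as known. They leave the numerical treatment of other VaR families open. Since a grid grows exponentially with the number of parameters, we are led to the following question: for which VaR models is there a valid and powerful ES-only backtest that runs in polynomial time?

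Our approach lets the tester guess the VaR. A wrong guess biases the usual ES statistic upwards, and we remove the bias by subtracting a multiple of the centred exceedance indicator. The multiplier need not equal the error of the guess. It only has to have the same sign and be at least as large. It can therefore be a polynomial in the predictors even when the VaR is not, and the unknown quantities then enter linearly. Our main result says that, for index models and under a standard conjecture from complexity theory, the degree of this polynomial determines how long a polynomial-time backtest must run.

Among existing ES-only backtests, the regression tests of \citet{BD22} estimate a quantile equation and are justified asymptotically at a fixed sample size. Minimizing over a nuisance parameter is used for sequential tests by \citet{CLZ24}, and \citet{LRR26} treat an ES hypothesis as a union of moment hypotheses. \citet{DEP26} study ES backtests with many predictors, using fitted VaR and ES equations. We are not aware of an earlier characterization of the VaR models that allow efficient ES-only backtesting. Table~\ref{tab:lit} compares the closest e-backtests.

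\begin{table}[htbp]
\centering
\caption{E-backtests for ES.}\label{tab:lit}
\small
\begin{tabular}{@{}ll>{\raggedright\arraybackslash}p{0.33\linewidth}>{\raggedright\arraybackslash}p{0.25\linewidth}@{}}
\toprule
Method & Forecasts & Conditional VaR & Computation\\
\midrule
\citet{WWZ26} & ES and VaR & Reported correctly & One product\\
\citet{WY26} & ES only & AR(1)-GARCH(1,1); report margin & Nonconvex infimum, approximated on a grid\\
Theorem~\ref{thm:ls} & ES only & Location--scale of any order; coefficient bound; location condition & Exact minimum of \(O(k^2)\) products\\
Theorem~\ref{thm:main} & ES only & Index model of finite threshold degree; bounded data and densities & Polynomial time, randomized\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools come from other areas. We choose the guess as a root, as in defensive forecasting \citep{VTS05}, and we turn a regret bound into a valid test, as do \citet{APS12}. The degree that we use adapts the threshold degree of \citet{MP69}. Our lower bounds rest on a conjecture of \citet{FPV18}, which \citet{SKLV18} applied to sequential prediction. Matching low-order moments is a standard route to such bounds; see \citet{DK22}. Exponents of a similar form govern the learning of index models with Gaussian predictors \citep{DPLB24,DIKR25}. There the exponent depends on the joint distribution of the index and the response. Here the predictors are arbitrary, only one conditional quantile is modelled, and the exponent depends on the link alone.

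Throughout, \((L_t)\) is a sequence of losses adapted to a filtration \((\F_t)\). The ES report \(r_t\) and a vector of predictors \(x_t\in\R^k\) are \(\F_{t-1}\)-measurable. We fix a rational level \(p\in(0,1)\) and write
\[
\bar p=1-p,\qquad q_t=\VaR_p(L_t\mid\F_{t-1}),\qquad \ES_t=\ES_p(L_t\mid\F_{t-1}).
\]
A nonnegative adapted process \((M_t)\) is an e-process if \(\E[M_\tau]\le1\) for every bounded stopping time \(\tau\) and every law in the null. It then reaches a level \(\Gamma>1\) with probability at most \(1/\Gamma\).

We prove three theorems. Theorem~\ref{thm:ls} gives a grid-free e-process for location--scale VaR models, with a power bound that uses no knowledge of the parameters. It needs positive reports, a coefficient bound, and a location term that is at most half of the VaR. Theorem~\ref{thm:main}, the main result, covers index models with any nonconstant continuous link, for bounded data and bounded conditional densities. With unlimited computation, the worst-case monitoring period grows linearly in \(k\). In polynomial time its exponent is \(\max\{1,D/2\}\), where \(D\) is the threshold degree of the link. Theorem~\ref{thm:ar} shows that the location condition separates the tractable from the intractable case in an AR(\(k\))-GARCH(1,1) model. The computational lower bounds in Theorems~\ref{thm:main} and~\ref{thm:ar} assume Conjecture~\ref{conj} below. All other statements are unconditional.

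Section~\ref{sec:stat} introduces the corrected statistic, and Section~\ref{sec:ts} applies it to time-series losses. Section~\ref{sec:cost} determines the cost of an unreported VaR, and Section~\ref{sec:end} concludes. The proofs are collected in Appendix~\ref{app}.

\section{From the ES score to a corrected statistic}\label{sec:stat}

\subsection{The ES score with an observed VaR}

For real \(z\) and \(y\), define
\[
S(z,y)=z+\frac{(y-z)_+}{\bar p},\qquad H(z,y)=1-\frac{\1\{y>z\}}{\bar p}.
\]
The function \(S\) is convex in \(z\), with subgradient \(H\), and \(|H|\le1/\bar p\). A \(p\)-quantile of \(Y\) is a number \(q\) with \(\Pp(Y<q)\le p\le\Pp(Y\le q)\), and \(\VaR_p(Y)\) is the smallest one. If \(\E Y_+<\infty\), then
\begin{equation}\label{eq:ru}
\ES_p(Y)=\min_z\E S(z,Y),
\end{equation}
and the minimizers are exactly the \(p\)-quantiles \citep{RU02}. Hence \(S(q_t,L_t)-r_t\) has conditional mean \(\ES_t-r_t\). This is the statistic of \citet{AS17}, and the e-statistic of \citet{WWZ26} is an affine function of it. By \eqref{eq:ru}, replacing \(q_t\) by a guess can only raise the mean, which leads to false rejections.

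\subsection{Correcting a guessed VaR}

For a guess \(z\) and a multiplier \(c\), we use the statistic \(S(z,Y)-cH(z,Y)\). When the multiplier is a continuous function of the guess, we choose the guess as follows.

\begin{definition}
The \emph{balance point} of a continuous function \(c\) on \([\underline z,\overline z]\) is \(\underline z\) if \(c(\underline z)\ge0\). Otherwise, it is \(\overline z\) if \(c(\overline z)\le0\), and the smallest zero of \(c\) if \(c(\overline z)>0\).
\end{definition}

\begin{proposition}\label{prop:corr}
Let \(\E Y_+<\infty\), \(q=\VaR_p(Y)\), and \(X=S(z,Y)-cH(z,Y)\).
\begin{enumerate}
\item[(i)] If \(c=a(z-q)\) for some \(a\ge1\), then \(\E X\le\ES_p(Y)\).
\item[(ii)] If \(Y\) has a density bounded by \(R\), and \(c(z-q)\ge(z-q)^2-\varepsilon\) for some \(\varepsilon\ge0\), then \(\E X\le\ES_p(Y)+R\varepsilon/\bar p\).
\item[(iii)] If \(z\) is the balance point of a continuous function on \([\underline z,\overline z]\), \(c\) is the value of that function at \(z\), \(Y\le\overline z\), and \(\Pp(Y>\underline z)\ge\bar p\), then \(\E X\ge\ES_p(Y)\).
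\end{enumerate}
\end{proposition}
\SeeProof{app:first}

Parts (i) and (ii) hold for every guess and will give validity. Part (iii) holds for every multiplier function and will give power.

\section{Time-series losses}\label{sec:ts}

\subsection{Location--scale structure and the null hypothesis}

Assume that \(r_t>0\), and fix \(W>0\). We write \(\|\cdot\|_1\) for the sum of the absolute entries of a vector or matrix. The null \(H_0\) states that \(\ES_t\le r_t\) for all \(t\), and that there are \(b\in\R^k\) and \(A\in\R^{k\times k}\) with \(2\|b\|_1+\|b\|_1^2+\|A\|_1\le W\) such that, for all \(t\),
\[
q_t=\mu_t+w_t,\qquad \mu_t=b^\top x_t,\qquad w_t=\sqrt{x_t^\top Ax_t},
\]
and
\begin{equation}\label{eq:loc}
\mu_t\le w_t.
\end{equation}
We call \eqref{eq:loc} the \emph{location condition}. For normal innovations and \(p=0.975\), it says that the expected loss is at most \(1.96\) conditional standard deviations. The null involves no stationarity, no report margin, and no moment condition beyond \(\ES_t\le r_t\).

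\begin{example}\label{ex:garch}
Fix a horizon \(T\), set \(L_t=0\) for \(t\le0\), and let \(q_t=\mu_t+z_0\sigma_t\), where \(z_0>0\) and
\[
\mu_t=\sum_{i\ge1}\phi_iL_{t-i},\qquad u_t=L_t-\mu_t,\qquad
\sigma_t^2=\omega_t+\sum_{j\ge1}\psi_ju_{t-j}^2,
\]
with deterministic \(\omega_t,\psi_j\ge0\) and \(\omega_0=0\). For \(\rho\in(0,1]\), take the \(k=2T\) predictors \(\rho^iL_{t-i}\) and \(\1\{t\ge i\}\), \(1\le i\le T\). Put \(\Phi=\sum_i|\phi_i|\rho^{-i}\). Then \(\|b\|_1\le\Phi\), and \(u_{t-j}\) is a linear form in \(x_t\) whose coefficients have norm at most \(\rho^{-j}(1+\Phi)\). The coefficient bound therefore holds if
\[
(1+\Phi)^2\Bigl(1+z_0^2\sum_j\psi_j\rho^{-2j}\Bigr)+z_0^2\sum_t|\omega_t-\omega_{t-1}|\le W.
\]
This condition involves neither \(T\) nor the orders of the model. For an invertible ARMA-GARCH model whose coefficients on lagged variances sum to less than one, the left side is finite for \(\rho\) close to one, whatever the initial variances.
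\end{example}

\begin{remark}
In the AR(1)-GARCH(1,1) case, \(\psi_j=\alpha\beta^{j-1}\) and \(\mu_t=\sum_{j\ge1}\phi^ju_{t-j}\). If \(0<\phi^2<\beta\) and \(\alpha>0\), the Cauchy--Schwarz inequality gives \(\mu_t^2\le\sigma_t^2/\{\alpha(\phi^{-2}-\beta^{-1})\}\). Thus \eqref{eq:loc} holds on every path if
\[
\phi^{-2}\ge\beta^{-1}+(\alpha z_0^2)^{-1}.
\]
For the values \((\phi,\alpha,\beta)=(0.1,0.08,0.9)\) simulated by \citet{WY26}, it suffices that \(z_0\ge0.36\).
\end{remark}

\subsection{The e-process \texorpdfstring{\(M_t(\lambda)\)}{M(lambda)}}

Fix \(K>1\) and a predictable betting process \(\lambda_t\in[0,1/2]\). Let \(Y_t=\min\{L_t,Kr_t\}\). On the interval \([r_t/K,Kr_t]\), consider the \(N=2(k+k^2)\) functions
\[
z\pm Wx_{t,i},\qquad z\pm Wx_{t,i}x_{t,l}/z,\qquad 1\le i,l\le k,
\]
and list them in a fixed order as \(c_{t,1}(z),\dots,c_{t,N}(z)\). Define
\[
X_{t,j}=S(z_t,Y_t)-r_t-c_{t,j}(z_t)H(z_t,Y_t),\qquad
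M_{t,j}=\prod_{s=1}^t\Bigl(1+\lambda_s\frac{X_{s,j}}{C_s}\Bigr),
\]
where
\[
C_t=\bar p^{-1}\bigl(2Kr_t+W\max\{\|x_t\|_\infty,\;K\|x_t\|_\infty^2/r_t\}\bigr).
\]
The guess \(z_t\) is the balance point of \(\sum_j\pi_{t,j}c_{t,j}\), with probability weights \(\pi_{t,j}\) proportional to \(1/M_{t-1,j}\). The monitored statistic is
\[
M_t(\lambda)=\min_{1\le j\le N}M_{t,j}.
\]
Finding \(z_t\) amounts to solving a quadratic equation. Each day therefore takes \(O(k^2)\) arithmetic operations and at most one square root. We measure under-reporting by \(\Delta_t=\ES_p(Y_t\mid\F_{t-1})-r_t\).

\begin{theorem}\label{thm:ls}
\begin{enumerate}
\item[(i)] The process \(M_t(\lambda)\) is an e-process for \(H_0\).
\item[(ii)] Consider any law with \(\Pp(L_t>r_t/K\mid\F_{t-1})\ge\bar p\) for all \(t\), and let \(\delta\in(0,1)\). With probability at least \(1-\delta\),
\[
\log M_t(\lambda)\ge\sum_{s=1}^t\Bigl(\lambda_s\frac{\Delta_s}{C_s}-2\lambda_s^2\Bigr)-\log\frac N\delta\qquad\text{for all }t.
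\]
\end{enumerate}
\end{theorem}
\SeeProof{app:first}

The reason for (i) is the factorization
\begin{equation}\label{eq:factor}
c_t^*(z):=\frac{(z-\mu_t)^2-w_t^2}{z}=(z-q_t)\,\frac{z+w_t-\mu_t}{z}.
\end{equation}
Under \eqref{eq:loc}, the last ratio is at least one, so Proposition~\ref{prop:corr}(i) applies. Moreover, \(c_t^*\) is a fixed convex combination of the \(c_{t,j}\). Log capital is concave in the multiplier, so the minimum over these finitely many functions incurs no discretization error.

The condition in (ii) holds whenever \(q_t>r_t/K\), and no VaR model is assumed there. For instance, use the predictors of Example~\ref{ex:garch} with \(\rho<1\). Suppose also that \((L_t,r_t)\) is stationary and ergodic with \(\E\log(1+|L_t|)<\infty\), and that \(\Delta_t/r_t\) is bounded below by a positive constant. Then \(\sup_i\rho^i|L_{t-i}|\) is finite by the Borel--Cantelli lemma, so \(r_t/C_t\) dominates a positive stationary ergodic sequence. With \(\lambda_t=T^{-1/2}\), the bound in (ii) at date \(T\) is of order \(\sqrt T\), and the detection probability tends to one as \(T\to\infty\).

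\section{The cost of an unreported VaR}\label{sec:cost}

The polynomial in \eqref{eq:factor} has a second root, \(\mu_t-w_t\), and the location condition keeps this root away from the guesses. We now show that the existence of a polynomial with the right sign matters for every efficient backtest.

A \emph{test} with horizon \(T\) observes \((x_t,r_t,L_t)_{t\le T}\) and may randomize. It \emph{succeeds} if it rejects with probability at most \(1/4\) under every null law and at least \(3/4\) under every alternative law. A family of tests runs in \emph{polynomial time} if its horizon and its number of bit operations are bounded by a polynomial in \(k\). It reads the data through comparisons with rational numbers. Lower bounds for such tests apply in particular to e-processes.

\subsection{Index models and their threshold degree}

Fix a continuous link \(g:\R^m\to\R\), an integer \(R\ge1\), and a rational \(\Delta>0\). The \emph{index model} consists of the laws under which, for all \(t\le T\),
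\begin{itemize}
\item \(\|x_t\|_1\le1\) and \(|r_t|\le R\);
\item \(L_t\) has a conditional density supported on \([-R,R]\) and bounded by \(R\);
\item \(q_t=g(Bx_t)\), for a fixed unknown \(m\times k\) matrix \(B\) with entries in \([-R,R]\).
\end{itemize}
Serial dependence is unrestricted. Within this model, the null is \(\ES_t\le r_t\) for all \(t\), and the alternative is \(\ES_t\ge r_t+\Delta\) for all \(t\). If \(q_t\) is reported, averaging \(S(q_t,L_t)-r_t\) gives a successful test whose horizon does not depend on \(k\).

Let \(\gall(g)\) be the infimum of the numbers \(\gamma\ge0\) with the following property: for every \(R\) and \(\Delta\), there are tests with horizon \(O(k^\gamma)\) that succeed for all large \(k\). Define \(\gpoly(g)\) in the same way using polynomial-time tests, with \(\inf\varnothing=\infty\). The algorithm and all constants may depend on \(g,p,R\), and \(\Delta\).

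\begin{definition}
The \emph{threshold degree} \(D(g)\) is the least integer \(D\) such that, for every \(\xi\in\R\), some nonzero polynomial \(P\) of degree at most \(D\) satisfies
\begin{equation}\label{eq:sign}
P(y)\{\xi-g(y)\}\ge0\qquad\text{for all }y\in\R^m.
\end{equation}
If there is no such integer, \(D(g)=\infty\).
\end{definition}

\begin{example}
A nonconstant monotone link on \(\R\) has degree one. This covers linear quantile autoregressions, and ARCH or log-ARCH models without a mean. If \(g(y)=y_1+h(y_2,\dots,y_m)\), then any \(P\) in \eqref{eq:sign} vanishes on the graph \(y_1=\xi-h\). For a nonconstant polynomial \(h\), this means that \(\xi-g\) divides \(P\), so \(D(g)=\deg h\). For \(g(y)=y_1+e^{y_2}\), which combines a linear mean with a log-linear scale, no nonzero polynomial vanishes on the graph, so \(D(g)=\infty\).
\end{example}

\begin{example}\label{ex:branch}
Let \(m=2\). Suppose that the zero set of an irreducible polynomial \(\Pi\) contains two arcs on which \(\nabla\Pi\ne0\), that \(\xi-g\) changes sign across the first, and that \(\xi-g\ne0\) on the second. Then no nonzero polynomial satisfies \eqref{eq:sign} near both arcs. Indeed, write \(P=\Pi^jP_1\) with \(P_1\) coprime to \(\Pi\). By B\'ezout's theorem, \(P_1\) has finitely many zeros on the arcs. The first arc forces \(j\) to be odd, and the second forces it to be even. Taking \(\xi=0\) and \(\Pi=y_1^2-y_2^2-1\) shows that the AR-ARCH link \(y_1+\sqrt{1+y_2^2}\) has infinite degree. Taking \(\Pi=y_1\) gives the same conclusion for the two-regime link \(\max\{y_1,y_2\}\).
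\end{example}

\subsection{The length of the monitoring period}

We first state the conjecture. A \emph{literal} is a pair \((i,e)\in\{1,\dots,n\}\times\{\pm1\}\), and its value under an assignment \(a\in\{\pm1\}^n\) is \(ea_i\). A \emph{clause} is an ordered list of \(h\) literals with distinct indices. For a distribution \(Q\) on \(\{\pm1\}^h\), let \(Q_a\) be the law of a clause whose indices are uniform and whose vector of values under \(a\) independently has law \(Q\). We call \(Q\) \emph{\(d\)-wise uniform} if any \(d\) of its coordinates are independent uniform signs.

\begin{conjecture}\label{conj}
Let \(Q\) be \(d\)-wise uniform with full support, and let \(\gamma<(d+1)/2\). No randomized polynomial-time algorithm, given \(O(n^\gamma)\) independent clauses, distinguishes the uniform law from the laws \(Q_a\), \(a\in\{\pm1\}^n\), with both error probabilities at most \(1/3\) for all large \(n\).
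\end{conjecture}

This follows from Conjecture~1.5 of \citet{FPV18}, because a distribution with full support contains a fixed fraction of uniform noise. They prove its analogue for statistical query algorithms, and \citet{KMOW17} prove related lower bounds for sum-of-squares refutation.

\begin{theorem}\label{thm:main}
Let \(g\) be continuous and nonconstant, and let \(D=D(g)\).
\begin{enumerate}
\item[(i)] \(\gall(g)=1\).
\item[(ii)] If \(D<\infty\), then for every \(R\) and \(\Delta\) there are a horizon \(T=O(k^{\max\{1,D/2\}}\log^2k)\) and a randomized e-process \((M_t)_{t\le T}\) for the null, computable in polynomial time, such that \(M_T\to\infty\) in probability as \(k\to\infty\), uniformly over the alternative.
\item[(iii)] Under Conjecture~\ref{conj}, for finite or infinite \(D\),
\[
\gpoly(g)=\max\{1,D/2\}.
\]
\end{enumerate}
\end{theorem}
\SeeProof{app:main}

Under the conjecture, computation thus leaves the exponent unchanged exactly when \(D\le2\). For \(D\ge3\), there is a range of horizons in which the data contain enough evidence of under-reporting but no efficient test can extract it in the worst case. A VaR report removes this range.

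\begin{remark}
The lower bound in (iii) uses iid data, a constant report, and an alternative under which the losses are independent of the predictors. When \(D=\infty\), its constants \(R\) and \(\Delta\) depend on the exponent to be excluded. This cannot be avoided. For fixed \(R\) and \(\Delta\), a uniform polynomial approximation of \(g\) gives \eqref{eq:cert} below, and the proof of (ii) then applies with a degree depending on \(R\) and \(\Delta\).
\end{remark}

\subsection{AR-GARCH models without the location condition}

The hard instances for Theorem~\ref{thm:main} use external predictors. The same obstacle arises when the only predictors are past losses. Set \(L_t=0\) for \(t\le0\), and consider laws with \(|L_t|\le k^2\) and \(1\le r_t\le k^2\). The null states that \(\ES_t\le r_t\) and
\begin{equation}\label{eq:ar}
q_t=\mu_t+\frac1{40}\sqrt{1+(L_{t-1}-\mu_{t-1})^2},\qquad
\mu_t=\sum_{i=1}^k\phi_iL_{t-i},
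\end{equation}
for all \(t\) and some \(\phi\) with \(\|\phi\|_1\le1/2\). This is the structure of \citet{WY26} with \(k\) autoregressive lags and the known values \(\alpha=1/2\), \(\beta=0\), and \(z_0=\sqrt2/40\). A lower bound for this null also holds for every larger null.

The alternative consists of the laws with \(\ES_t\ge r_t\) and \(\Pp(L_t>1/4\mid\F_{t-1})\ge\bar p\) for all \(t\), and
\[
\Pp\Bigl(\frac1T\sum_{t=1}^T(\ES_t-r_t)\ge k^{-2}\Bigr)\ge0.9\qquad\text{for every }T\ge k^2.
\]

\begin{theorem}\label{thm:ar}
\begin{enumerate}
\item[(i)] There are tests with horizon polynomial in \(k\) that succeed for all large \(k\).
\item[(ii)] There are polynomial-time tests that succeed for all large \(k\) if \(q_t\) is reported, or if the location condition \eqref{eq:loc} is added to the null.
\item[(iii)] Under Conjecture~\ref{conj}, without either addition, no polynomial-time family of tests succeeds for all large \(k\).
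\end{enumerate}
\end{theorem}
\SeeProof{app:ar}

\section{Conclusion}\label{sec:end}

An unreported VaR has a computational cost as well as a statistical one. For index models, and under Conjecture~\ref{conj}, the threshold degree of the link determines this cost. For ARMA-GARCH models with bounded coefficients, the location condition makes an exact polynomial-time e-backtest possible, and under the conjecture it cannot simply be dropped.

Our results concern worst-case rates. The constants in Theorem~\ref{thm:ls} are conservative, and we make no claim about its power over the few hundred days of a typical regulatory window. Sharper sets of multipliers, and their numerical comparison with grid methods, are natural topics for further study.

\begingroup
\small
\setlength{\bibsep}{0pt}
\begin{thebibliography}{99}
\bibitem[Abascal et~al.(2021)]{AGK21} Abascal, J., Guruswami, V. and Kothari, P. K. (2021). Strongly refuting all semi-random Boolean CSPs. \emph{Proceedings of SODA}.
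\bibitem[Abbasi-Yadkori et~al.(2012)]{APS12} Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{Proceedings of AISTATS}.
\bibitem[Acerbi and Sz\'ekely(2017)]{AS17} Acerbi, C. and Sz\'ekely, B. (2017). General properties of backtestable statistics. SSRN 2905109.
\bibitem[Barak and Moitra(2016)]{BM16} Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{Proceedings of COLT}.
\bibitem[Bayer and Dimitriadis(2022)]{BD22} Bayer, S. and Dimitriadis, T. (2022). Regression-based Expected Shortfall backtesting. \emph{Journal of Financial Econometrics}, 20(3), 437--471.
\bibitem[Casgrain et~al.(2024)]{CLZ24} Casgrain, P., Larsson, M. and Ziegel, J. (2024). Sequential testing for elicitable functionals via supermartingales. \emph{Bernoulli}, 30(2), 1347--1374.
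\bibitem[Damian et~al.(2024)]{DPLB24} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\bibitem[Diakonikolas et~al.(2025)]{DIKR25} Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\bibitem[Diakonikolas and Kane(2022)]{DK22} Diakonikolas, I. and Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{Proceedings of COLT}.
\bibitem[Du et~al.(2026)]{DEP26} Du, Z., Escanciano, J. C. and Pei, P. (2026). Backtesting high-dimensional Expected Shortfall. arXiv:2611.13882.
\bibitem[Feldman et~al.(2018)]{FPV18} Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing}, 47(4), 1294--1338. Numbering as in arXiv:1311.4821.
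\bibitem[Fissler and Ziegel(2016)]{FZ16} Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics}, 44(4), 1680--1707.
\bibitem[Gneiting(2011)]{G11} Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106(494), 746--762.
\bibitem[Hazan et~al.(2012)]{HKS12} Hazan, E., Kale, S. and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. \emph{Proceedings of COLT}. arXiv:1204.0136.
\bibitem[Kothari et~al.(2017)]{KMOW17} Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. \emph{Proceedings of STOC}.
\bibitem[Larsson et~al.(2026)]{LRR26} Larsson, M., Ramdas, A. and Ruf, J. (2026). Testing hypotheses generated by constraints. arXiv:2504.02974.
\bibitem[Minsky and Papert(1969)]{MP69} Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.
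\bibitem[O'Donnell(2014)]{OD14} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Rockafellar and Uryasev(2002)]{RU02} Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26(7), 1443--1471.
\bibitem[Sharan et~al.(2018)]{SKLV18} Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. \emph{Proceedings of STOC}.
\bibitem[Vovk et~al.(2005)]{VTS05} Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{Proceedings of AISTATS}.
\bibitem[Wang et~al.(2026)]{WWZ26} Wang, Q., Wang, R. and Ziegel, J. (2026). E-backtesting. \emph{Management Science}. arXiv:2209.00991.
\bibitem[Wang and Yu(2026)]{WY26} Wang, R. and Yu, J. (2026). E-backtesting Expected Shortfall without Value-at-Risk forecasts under time-series models. arXiv:2610.17681.
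\end{thebibliography}
\endgroup

\appendix
\section{Proofs}\label{app}

We write \(\E_t\) for conditional expectation given the information available before \(L_t\), including any earlier randomization by the tester.

\subsection{The corrected statistic and the location--scale e-process}\label{app:first}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Let \(F\) be the distribution function of \(Y\), so that \(\E H(z,Y)=\{F(z)-p\}/\bar p\). Convexity gives \(S(z,Y)-(z-q)H(z,Y)\le S(q,Y)\). By \eqref{eq:ru},
\[
\E X\le\ES_p(Y)-\{c-(z-q)\}\frac{F(z)-p}{\bar p}.
\]
Since \((z-q)\{F(z)-p\}\ge0\), part (i) follows. In (ii), \(F(q)=p\), so \(F(z)-p=\theta(z-q)\) with \(\theta\in[0,R]\). The subtracted term is then at least \(-\theta\varepsilon/\bar p\). In (iii), we have \(\E H(\underline z,Y)\le0\) and \(\E H(\overline z,Y)=1\). Thus \(c\,\E H(z,Y)\le0\) in each of the three cases defining the balance point, and \(\E X\ge\E S(z,Y)\ge\ES_p(Y)\).
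\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Both \(S(z_t,Y_t)\) and \(r_t\) lie in \([0,Kr_t/\bar p]\), and \(|c_{t,j}(z_t)|\le\bar pC_t-Kr_t\). Hence \(|X_{t,j}|\le C_t\), and every betting factor lies in \([1/2,3/2]\).

(i) Under \(H_0\), we have \(q_t\le\ES_t\le r_t<Kr_t\). So \(Y_t\) has conditional VaR \(q_t\) and conditional ES at most \(r_t\). Expanding \eqref{eq:factor} gives
\[
c_t^*(z)=z-2b^\top x_t+x_t^\top(bb^\top-A)x_t/z,
\]
and \(2\|b\|_1+\|bb^\top-A\|_1\le W\). There is therefore a probability vector \((v_j)\), depending only on \((b,A)\), with \(c_t^*=\sum_jv_jc_{t,j}\) for all \(t\). Let \(X_t^*=\sum_jv_jX_{t,j}\). By \eqref{eq:loc}, \eqref{eq:factor}, and Proposition~\ref{prop:corr}(i), \(\E_tX_t^*\le0\). The inequality of arithmetic and geometric means gives
\[
M_t(\lambda)\le\prod_jM_{t,j}^{v_j}\le\prod_{s=1}^t(1+\lambda_sX_s^*/C_s).
\]
The right side is a nonnegative supermartingale starting at one, and optional stopping proves (i).

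(ii) Proposition~\ref{prop:corr}(iii) gives \(\E_t\sum_j\pi_{t,j}X_{t,j}\ge\Delta_t\). Let \(U_t=\sum_j1/M_{t,j}\), so that \(U_0=N\). Since \(1/(1+u)\le1-u+2u^2\) for \(u\ge-1/2\),
\[
\E_tU_t=U_{t-1}\,\E_t\sum_j\frac{\pi_{t,j}}{1+\lambda_tX_{t,j}/C_t}
\le U_{t-1}\exp\{-\lambda_t\Delta_t/C_t+2\lambda_t^2\}.
\]
Thus \(U_t\exp\{\sum_{s\le t}(\lambda_s\Delta_s/C_s-2\lambda_s^2)\}\) is a nonnegative supermartingale. By Ville's inequality, it stays below \(N/\delta\) with probability at least \(1-\delta\). The claim follows from \(M_t(\lambda)\ge1/U_t\).
\end{proof}

\subsection{Lemmas for the upper bounds}

The first lemma describes the test obtained by exhaustive search.

\begin{lemma}\label{lem:net}
Let \((z_{t,j})\), \(1\le j\le N\), be predictable paths with \(|S(z_{t,j},L_t)-r_t|\le C\). Reject if \(\min_j\sum_{t\le T}\{S(z_{t,j},L_t)-r_t\}\ge T\Delta/2\), and put \(\delta=\exp\{-T\Delta^2/(32C^2)\}\). If \(\ES_t\le r_t\) and one fixed path stays within \(\bar p\Delta/4\) of \(q_t\), then the rejection probability is at most \(\delta\). Under any law, the probability that \(\sum_{t\le T}(\ES_t-r_t)\ge T\Delta\) and the test does not reject is at most \(N\delta\).
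\end{lemma}

\begin{proof}
The score is \(1/\bar p\)-Lipschitz in \(z\). In the first case, the summands of one path therefore have conditional means at most \(\Delta/4\). In general, those of every path have conditional means at least \(\ES_t-r_t\), by \eqref{eq:ru}. Apply the Azuma--Hoeffding inequality, together with a union bound for the second claim.
\end{proof}

The second lemma turns the weak sign condition \eqref{eq:sign} into a multiplier.

\begin{lemma}\label{lem:cert}
Let \(D(g)\le D<\infty\) and \(\varepsilon>0\). There are continuous piecewise linear functions \(\beta_\alpha\) with rational knots and values, indexed by the multi-indices with \(|\alpha|\le D\), such that \(P(z,y)=\sum_\alpha\beta_\alpha(z)(y/R)^\alpha\) satisfies
\begin{equation}\label{eq:cert}
P(z,y)\{z-g(y)\}\ge\{z-g(y)\}^2-\varepsilon,\qquad z\in[-R-1,R],\quad y\in[-R,R]^m.
\end{equation}
\end{lemma}

\begin{proof}
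Fix \(z\), put \(u=z-g\), and let \(V(y)\) be the vector of monomials of degree at most \(D\). Let \(\mathcal K\) be the convex hull of the points \((u(y)V(y),u(y)^2)\), \(y\in[-R,R]^m\). It is compact.

We claim that \(\mathcal K\) does not meet \(\{0\}\times[\varepsilon,\infty)\). Otherwise, there is a nonempty finite family of points \(y_i\) with \(u(y_i)\ne0\), and weights \(v_i>0\), such that \(\sum_iv_iu(y_i)V(y_i)=0\). Take a nonzero polynomial \(P_0\) of degree at most \(D\) with \(P_0u\ge0\) on \(\R^m\). Every translate of \(P_0\) has degree at most \(D\), so
\[
\sum_iv_iu(y_i)P_0(y_i+h)=0\qquad\text{for all }h\in\R^m.
\]
For small \(h\), the numbers \(u(y_i+h)\) and \(u(y_i)\) have the same sign, so every term is nonnegative and hence zero. Thus \(P_0\) vanishes on an open set, a contradiction.

Strict separation now gives a polynomial \(P_1\) of degree at most \(D\) and a number \(\theta\ge0\) with \(P_1u>\theta(u^2-\varepsilon)\) on the cube. By compactness, we may increase \(\theta\) slightly and assume that it is positive. Then \(P_1/\theta\) satisfies \eqref{eq:cert} strictly at this \(z\). The strict inequality survives small changes of \(z\) and of the coefficients, which we may therefore take rational. Cover \([-R-1,R]\) by finitely many of the resulting neighbourhoods, and combine their polynomials by a piecewise linear partition of unity.
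\end{proof}

We also need an online prediction algorithm. We use the following result of \citet[Section~3.1]{HKS12}. Let \(\mathcal X\) be the set of positive semidefinite \(N\times N\) matrices with diagonal entries at most one. For symmetric matrices \(\Lambda_t\) of spectral norm at most \(1/\eta\), projected matrix multiplicative weights chooses \(X_t\in\mathcal X\) in polynomial time, before seeing \(\Lambda_t\), so that
\[
\sum_t\langle\Lambda_t,X_t-X\rangle\le\eta\sum_t\langle\Lambda_t^2,X_t\rangle+\frac{N\log N}{\eta}\qquad\text{for all }X\in\mathcal X.
\]
Suppose that \(G_1,\dots,G_T\) are \(N_1\times N_2\) matrices with entries in \([-1,1]\), each with at most \(\ell\) nonzero entries, no two in the same row or column. Put \(N=N_1+N_2\). Then one can choose \(A_t\) with entries in \([-1,1]\), before seeing \(G_t\), so that
\begin{equation}\label{eq:hks}
\sum_{t\le T}\langle G_t,uv^\top-A_t\rangle\le\sqrt{2\ell TN\log N}
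\qquad\text{whenever }\|u\|_\infty,\|v\|_\infty\le1.
\end{equation}
To see this, let \(\Lambda_t\) have zero diagonal blocks and off-diagonal blocks \(-G_t\) and \(-G_t^\top\). Its norm is at most one, and \(\Lambda_t^2\) is diagonal with trace at most \(2\ell\). If \(N\log N\le2\ell T\), take \(\eta^2=N\log N/(2\ell T)\), let \(A_t\) be the upper right block of \(X_t\), and let \(X\) be the outer square of the stacked vector \((u,v)\). Otherwise, \(A_t=0\) suffices.

A \emph{product function} on \(\{1,\dots,n\}^D\) is a function \(\tau(i_1,\dots,i_D)=\prod_jb_j(i_j)\) with \(|b_j|\le1\). For odd \(D\), the proof of the next lemma is an online form of the pairing argument of \citet{BM16} and the splitting of frequent pairs in \citet{AGK21}.

\begin{lemma}\label{lem:online}
Fix \(D\ge2\), and let \(n\ge3\), \(\kappa=\lceil\log^2n\rceil\), and \(T=\kappa\lceil n^{D/2}\rceil\). In round \(t\le T\), a learner sees \(I_t\in\{1,\dots,n\}^D\), predicts \(\widehat y_t\), and then sees \(h_t\in[-1,1]\). There is a deterministic polynomial-time learner with \(|\widehat y_t|\le\kappa\) such that
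\[
\sum_{s\le t}h_s\{\tau(I_s)-\widehat y_s\}\le C_DT\kappa^{-1/8}
\]
for every input sequence, every product function \(\tau\), and every \(t\le T\), where \(C_D\) depends only on \(D\).
\end{lemma}

\begin{proof}
It suffices to treat \(t=T\), since later values of \(h_s\) can be set to zero. For even \(D\), regard the two halves of \(I_t\) as a row and a column, let \(G_t\) have the single entry \(h_t\) there, and predict that entry of \(A_t\). Then \eqref{eq:hks} bounds the regret by \(O(T\kappa^{-1/4})\).

For odd \(D\), write \(I_t=(i_t,j_t,l_t)\), where \(i_t\) takes \(n\) values and \(j_t,l_t\) take \(n'=n^{(D-1)/2}\) values each. Then \(\tau(i,j,l)=a_ib_jc_l\) with factors in \([-1,1]\).

First consider the rounds in which \((i_t,j_t)\) has already occurred at least \(\kappa\) times. There are at most \(T/\kappa\) such pairs. Number them as they arrive and use them as rows, with \(l_t\) as the column. On these rounds \(\tau\) is a rank-one matrix, and \eqref{eq:hks} with \(N\le T/\kappa+n'\) gives regret \(O(T\kappa^{-1/4})\). A second learner treats the remaining rounds in which \((i_t,l_t)\) has occurred at least \(\kappa\) times.

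We sort all other rounds into groups of size at most \(\ell=\lceil T/(\kappa n)\rceil\). Round \(t\) joins a nonfull group whose members have first coordinate \(i_t\) and share neither \(j_t\) nor \(l_t\). If there is none, it starts a new group. Fewer than \(2\kappa\) earlier rounds can block it, so each \(i\) has at most \(2\kappa\) nonfull groups at any time. The number of groups is thus at most \(T/\ell+2\kappa n\le3\kappa n\).

Put \(\theta=\kappa^{1/8}/\ell\) and \(v_t=h_tb_{j_t}c_{l_t}\). Summing within a group with first coordinate \(i\),
\[
a_i\sum_tv_t\le\frac1{2\theta}+\frac\theta2\Bigl(\sum_tv_t\Bigr)^2
=\frac1{2\theta}+\frac\theta2\sum_tv_t^2+\theta\sum_{s<t}v_sv_t.
\]
For each earlier member \(s\) of the group of \(t\), let \(G_t\) have the entry \(h_sh_t\) in row \((j_s,l_t)\) and column \((j_t,l_s)\). These rows are distinct, as are these columns. With \(u_{(j,l)}=b_jc_l\), the sum of \(v_sv_t\) over these \(s\) equals \(\langle G_t,uu^\top\rangle\). Run a third learner on the matrices \(G_t\), and predict
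\[
\widehat y_t=\theta\sum_sh_sA_t\bigl((j_s,l_t),(j_t,l_s)\bigr).
\]
Then \(|\widehat y_t|\le\theta\ell\le\kappa\) and \(h_t\widehat y_t=\theta\langle G_t,A_t\rangle\). By \eqref{eq:hks} with \(N=2n'^2\), the regret on the grouped rounds is at most
\[
\frac{3\kappa n}{2\theta}+\frac{\theta T}2+O\bigl(\theta n'\sqrt{\ell T\log n}\bigr).
\]
Since \(T\le\kappa n\ell\le2T\) and \(\ell\ge\sqrt n\), each term is \(O(T\kappa^{-1/8})\).
\end{proof}

\subsection{Lemmas for the lower bounds}\label{app:lower}

Split \(m\ell\) signs into \(m\) groups of size \(\ell\), and let \(y\) be the vector of group averages. Let \(\pi\) be its law when the signs are independent and uniform, and let \(\Lambda\subset[-1,1]^m\) be its support. For an integer \(d\ge0\), call a function \(f\) on \(\Lambda\) \emph{flat}, with mean \(\bar f\), if
\[
\int Pf\,\mathrm d\pi=\bar f\int P\,\mathrm d\pi\qquad\text{for all polynomials \(P\) of degree at most \(d\)}.
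\]
Flat functions form a vector space containing the constants. The next lemma constructs correctly reported distributions with prescribed quantiles, whose mixture is under-reported and whose dependence on \(y\) is flat.

\begin{lemma}\label{lem:hard}
Let \(g:[-1,1]^m\to[\underline g,\overline g]\) be continuous, with integers \(\underline g,\overline g\), and let \(\xi=g(0)\). Suppose that no nonzero polynomial \(P\) of degree at most \(d\) satisfies \(P\cdot(\xi-g)\ge0\) on the cube. Then there are \(\ell\), a rational \(r\in[\overline g+1,\overline g+3]\), rational intervals \(J_1,\dots,J_5\subset[\underline g-2,\overline g+3]\), and strictly positive flat functions \(f_1,\dots,f_5\) with sum one and rational means, such that the distributions
\[
F_y=\sum_if_i(y)\operatorname{Unif}(J_i),\qquad \bar F=\sum_i\bar f_i\operatorname{Unif}(J_i)
\]
have the following properties.
\begin{enumerate}
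\item[(a)] For every \(y\in\Lambda\), the distribution function \(F_y\) equals \(p\) near \(g(y)\), and \(\ES_p(F_y)\le r\).
\item[(b)] \(\bar F(\xi)=p\) and \(\ES_p(\bar F)>r\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(V(y)\) be the vector of monomials of degree at most \(d\), and write \(V(\nu)=\int V\,\mathrm d\nu\) for a signed measure \(\nu\). Then \(f\) is flat exactly when \(V(f\pi)=\bar fV(\pi)\).

\emph{Step 1: points on the two sides of the level set.}
Consider the vectors \(V(y)\) for dyadic \(y\) with \(g(y)>\xi\), and \(-V(y)\) for dyadic \(y\) with \(g(y)<\xi\). The convex cone they generate is the whole space. Otherwise it would lie in a closed half-space, and by continuity this would give a polynomial excluded by the hypothesis. Hence there are finite sets of dyadic points \(Y_+\subset\{g>\xi\}\) and \(Y_-\subset\{g<\xi\}\) such that every vector equals \(V(\nu_+)-V(\nu_-)\) for some nonnegative measures \(\nu_\pm\) on \(Y_\pm\). Both sets are nonempty, as the constant coordinate shows. Since \(\{g<\xi\}\) is open in the cube, we can enlarge \(Y_-\) so that the vectors \(V(y)\), \(y\in Y_-\), span the space linearly. Choose \(\eta>0\) with \(|g-\xi|>2\eta\) on \(Y_+\cup Y_-\).

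\emph{Step 2: points near the level set.}
Take \(\ell\ge d\) to be a power of two so large that \(Y_\pm\subset\Lambda\) and that
\[
U=\{y\in\Lambda:|g(y)-\xi|\le\eta\}\qquad\text{satisfies}\qquad\pi(\Lambda\setminus U)<9^{-d}/4.
\]
This is possible because \(\pi\) concentrates at zero. We claim that \(V(\pi)\) is interior to the cone generated by \(V(y)\), \(y\in U\). Otherwise, some nonzero polynomial \(P\) of degree at most \(d\) is nonnegative on \(U\) and has \(\int P\,\mathrm d\pi\le0\). In the norms of \(\pi\),
\[
\|P\|_1\le2\int P_-\,\mathrm d\pi\le2\|P\|_2\,\pi(\Lambda\setminus U)^{1/2}.
\]
Bonami's lemma states that \(\|P\|_4\le3^{d/2}\|P\|_2\) for polynomials of degree at most \(d\) in independent uniform signs \citep[Chapter~9]{OD14}. With H\"older's inequality, it gives \(\|P\|_2\le3^d\|P\|_1\). Therefore \(P=0\) on \(\Lambda\). This grid has more than \(d\) points along each axis, so \(P\) is the zero polynomial, a contradiction.

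\emph{Step 3: prescribing the quantile.}
Choose nondegenerate closed rational intervals \(J_2\subset(\xi-2\eta,\xi-\eta)\) and \(J_3\subset(\xi+\eta,\xi+2\eta)\) that avoid the finite set \(g(\Lambda)\). Put
\[
J_1=[\underline g-2,\underline g-1],\qquad J_4=[\overline g+1,\overline g+2],\qquad J_5=[\overline g+2,\overline g+3].
\]
Let \(\psi(y)\) be \(1\) if \(g(y)\) lies above \(J_3\), \(-1\) if it lies below \(J_2\), and \(0\) otherwise. Thus \(\psi=\pm1\) on \(Y_\pm\) and \(\psi=0\) on \(U\). There are nonnegative measures \(\nu_\pm\) on \(Y_\pm\) with
\begin{equation}\label{eq:match}
V(\psi\pi+\nu_+-\nu_-)=0,
\end{equation}
by Step 1. By Step 2, for small \(\delta>0\) there are nonnegative measures \(\zeta_\pm\) on \(U\) such that \(\pi_\pm=\delta(\pi+\nu_\pm)+\zeta_\pm\) satisfies \(V(\pi_\pm)=V(\pi)\). The densities \(h_\pm=\mathrm d\pi_\pm/\mathrm d\pi\) are strictly positive and flat with mean one. Define
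\[
h=h_-\1\{\psi\ge0\}+h_+\1\{\psi=1\}.
\]
Then
\[
(h-h_-)\pi=\1\{\psi=1\}\pi_+-\1\{\psi=-1\}\pi_-=\delta(\psi\pi+\nu_+-\nu_-),
\]
so \eqref{eq:match} shows that \(h\) is flat with mean one. For a small rational \(\epsilon>0\), set
\[
f_1=p-\epsilon h,\quad f_2=\epsilon h_-,\quad f_3=\epsilon h_+,\quad
f_4^0=f_5^0=\tfrac12\{\bar p-\epsilon(h_-+h_+-h)\}.
\]
These weights are positive and flat, have rational means, and sum to one. Let \(F_y^0\) be the corresponding distribution, and let \(\bar F\) use the mean weights. The intervals \(J_2\) and \(J_3\) put mass \(\epsilon h(y)\) below \(g(y)\). Hence \(F_y^0=p\) near \(g(y)\). Also \(\bar F(\xi)=\bar f_1+\bar f_2=p\).

\emph{Step 4: lowering every ES.}
The function \(u(y)=\int S(\xi,\cdot)\,\mathrm dF_y^0\) is a fixed linear combination of the weights. It is therefore flat, and its mean is \(\ES_p(\bar F)\). By \eqref{eq:ru}, the gap \(G(y)=u(y)-\ES_p(F_y^0)\) is nonnegative. On \(Y_-\) we have \(h=0\) and \(F_y^0(\xi)=p+\epsilon h_-(y)>p\). So \(\xi\) is not a \(p\)-quantile of the continuous distribution \(F_y^0\), and \(G>0\) on \(Y_-\).

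By the spanning property in Step 1, there is a flat function \(\chi\) with mean one that vanishes outside \(Y_-\). It does not depend on \(\epsilon\). Choose \(\theta\in(0,\epsilon)\) with \(\theta\chi\le G\), and put
\[
v=\ES_p(\bar F)-u+\theta(\chi-1).
\]
This function is flat with mean zero, and \(v=O(\epsilon)\) as \(\epsilon\to0\). Let \(f_4=f_4^0-\bar pv\) and \(f_5=f_5^0+\bar pv\). For small \(\epsilon\) these weights are positive. The change affects neither \(\bar F\) nor the distribution function near \(g(y)\). Since \(J_5=J_4+1\), evaluating \eqref{eq:ru} at \(g(y)\) gives
\[
\ES_p(F_y)=\ES_p(F_y^0)+v(y)=\ES_p(\bar F)-\theta+\theta\chi(y)-G(y)\le\ES_p(\bar F)-\theta.
\]
Take a rational \(r\) in \([\ES_p(\bar F)-\theta,\ES_p(\bar F))\). As \(\epsilon\to0\), \(\ES_p(\bar F)\to\overline g+2\), so \(r\in[\overline g+1,\overline g+3]\) for small \(\epsilon\).
\end{proof}

For a clause \(\mathbf c\) of length \(m\ell\), let \(y_a(\mathbf c)\in\Lambda\) be the vector of group averages of its values under \(a\). Consider pairs \((\mathbf c,L)\) with \(\mathbf c\) uniform. We call the pair \emph{planted} if \(L\) has conditional law \(F_{y_a(\mathbf c)}\), and \emph{unplanted} if \(L\) has law \(\bar F\) independently of \(\mathbf c\).

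\begin{lemma}\label{lem:red}
Assume Conjecture~\ref{conj} and the setting of Lemma~\ref{lem:hard}, and let \(\gamma<(d+1)/2\). No polynomial-time algorithm distinguishes \(O(n^\gamma)\) independent planted pairs, with a common unknown \(a\), from unplanted pairs with both error probabilities at most \(0.3\) for all large \(n\).
\end{lemma}

\begin{proof}
Let \(Q^{(i)}\) have density \(f_i(y)/\bar f_i\) with respect to the uniform law on \(\{\pm1\}^{m\ell}\). Under the uniform law, the conditional expectation given \(y\) of a product of \(j\) distinct signs is a polynomial in \(y\) of degree at most \(j\); this is the symmetrization of \citet{MP69}. For \(1\le j\le d\), flatness then shows that the product has mean zero under \(Q^{(i)}\). Hence \(Q=Q^{(1)}\otimes\dots\otimes Q^{(5)}\) is \(d\)-wise uniform, and it has full support.

Given a clause of length \(5m\ell\), draw \(i\) with probability \(\bar f_i\), keep the \(i\)th block as \(\mathbf c\), and draw \(L\) uniformly from \(J_i\). If the clause is uniform, the pair is unplanted. If it has law \(Q_a\), the probability of \((\mathbf c,i)\) is the uniform probability of \(\mathbf c\) times \(f_i(y_a(\mathbf c))\), so the pair is planted. These draws can be simulated in polynomial time with exponentially small error, generating the digits of \(L\) on demand. An algorithm as in the statement would thus contradict the conjecture.
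\end{proof}

\paragraph{From quantiles to VaR.}
In the constructions below, the model value \(q\) is at first only one of the \(p\)-quantiles of a conditional law \(F\). We replace \(F\) by
\begin{equation}\label{eq:mix}
(1-2^{-k})F+2^{-k}\operatorname{Unif}[q-p,q+\bar p].
\end{equation}
Then \(q\) is the only \(p\)-quantile, so it is the VaR. By \eqref{eq:ru}, the new ES is \((1-2^{-k})\ES_p(F)+2^{-k}(q+\bar p/2)\). The inequality \(\ES_p(F)\le r\) is therefore preserved whenever \(r\ge q+1/2\). Over \(T\) days, the law of the data changes by at most \(T2^{-k}\) in total variation, which is negligible for polynomial \(T\).

\subsection{Index models}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with a consequence of Lemma~\ref{lem:hard}. Let \(0\le d<D(g)\); the value \(d=0\) is allowed because \(g\) is nonconstant. For some \(\xi\), no nonzero polynomial of degree at most \(d\) satisfies \eqref{eq:sign}. In particular, \(g\) takes values on both sides of \(\xi\), so \(g(y_0)=\xi\) for some \(y_0\). By compactness of the unit sphere of polynomials, there is \(\rho>0\) such that none satisfies the inequality on \(y_0+\rho[-1,1]^m\). We apply Lemma~\ref{lem:hard} to \(y\mapsto g(y_0+\rho y)\). We use the constant report \(r\), a rational \(\Delta\in(0,\ES_p(\bar F)-r)\), and a sufficiently large \(R\). None of these depends on \(k\).

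\emph{Part (i).}
The link is uniformly continuous on \([-R,R]^m\), and \(\|x_t\|_1\le1\). Rounding the entries of \(B\) to a fixed finite grid therefore changes \(g(Bx_t)\) by at most \(\bar p\Delta/4\). Lemma~\ref{lem:net}, with \(\log N=O(k)\), gives a successful test with horizon \(O(k)\).

Conversely, take \(d=0\) and \(T\le k\), and let \(x_t\) be the \(t\)th unit vector. Draw \(y_1,\dots,y_k\) independently from \(\pi\), let \(B\) have columns \(y_0+\rho y_t\), and let \(L_t\sim F_{y_t}\) independently. Averaging over \(B\) gives iid losses with law \(\bar F\). After the change \eqref{eq:mix}, each of the former laws is in the null. The latter law is in the alternative, with every column of \(B\) equal to \(y_0\). Hence the power against it exceeds the size by at most \(2T2^{-k}\), and \(\gall(g)=1\).

\emph{Part (ii).}
Replace \(D\) by \(\max\{D,2\}\). Apply Lemma~\ref{lem:cert} with \(\varepsilon=\bar p\Delta/(8R)\), and take \(\kappa\) and \(T\) from Lemma~\ref{lem:online} with \(n=2k+1\).

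Given \(x_t\), let \(\iota\) equal \(i\operatorname{sign}(x_{t,i})\) with probability \(|x_{t,i}|\), \(1\le i\le k\), and zero with the remaining probability. Let \(\nu_t\) be the law of \(D\) independent copies of \(\iota\). Put \(b_j(\pm i)=\pm B_{ji}/R\) and \(b_j(0)=0\). Then \(b_j(\iota)\) has mean \((Bx_t)_j/R\). Multiplying these functions, and padding with the constant one, gives fixed product functions \(\tau_\alpha\) with
\[
\int\tau_\alpha\,\mathrm d\nu_t=(Bx_t/R)^\alpha,\qquad|\alpha|\le D.
\]

Run one learner from Lemma~\ref{lem:online} for each \(\alpha\). Let \(\widehat y_{t,\alpha}(I)\) be the prediction it would make in round \(t\) on input \(I\). Choose \(z_t\) as the balance point on \([-R-1,R]\) of the piecewise linear function
\[
z\longmapsto\sum_\alpha\beta_\alpha(z)\int\widehat y_{t,\alpha}\,\mathrm d\nu_t.
\]
Each integral is a sum of \(n^D\) terms. After observing \(L_t\), put \(H_t=H(z_t,L_t)\) and draw \(I_t\sim\nu_t\) independently of \(L_t\). Give learner \(\alpha\) the input \(I_t\) and the value \(\beta_\alpha(z_t)H_t/C_1\), where \(C_1=1+\max_{\alpha,z}|\beta_\alpha(z)|/\bar p\). Define
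\[
\widehat X_t=S(z_t,L_t)-r_t-\frac\Delta4-H_t\sum_\alpha\beta_\alpha(z_t)\,\widehat y_{t,\alpha}(I_t),
\]
and define \(X_t^*\) in the same way with \(\tau_\alpha\) in place of \(\widehat y_{t,\alpha}\). Then \(|X_t^*|\le C_2\) for a known constant \(C_2\), and \(|\widehat X_t|=O(\kappa)\). Lemma~\ref{lem:online} gives a known number \(\varrho=O(T\kappa^{-1/8})\) such that, on every path,
\[
\sum_{s\le t}\widehat X_s-\varrho\le\sum_{s\le t}X_s^*,\qquad t\le T.
\]
With \(\lambda=\Delta/(2C_2^2)\), let
\[
M_t=\exp\Bigl\{\lambda\Bigl(\sum_{s\le t}\widehat X_s-\varrho\Bigr)-\frac{\lambda^2C_2^2t}2\Bigr\}.
\]

Under the null, averaging over \(I_t\) and using \eqref{eq:cert} with Proposition~\ref{prop:corr}(ii) gives
\[
\E_tX_t^*=\E_t\{S(z_t,L_t)-P(z_t,Bx_t)H_t\}-r_t-\Delta/4\le-\Delta/8.
\]
By Hoeffding's lemma, \(\exp\{\lambda\sum_{s\le t}X_s^*-\lambda^2C_2^2t/2\}\) is a supermartingale. It dominates \(M_t\), so \(M_t\) is an e-process.

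Under the alternative, Proposition~\ref{prop:corr}(iii) gives \(\E_t\widehat X_t\ge3\Delta/4\). By the Azuma--Hoeffding inequality,
\[
\log M_T\ge\lambda\bigl\{T\Delta/2-\varrho-O_{\Pp}(\kappa\sqrt T)\bigr\}\longrightarrow\infty,
\]
uniformly over the alternative. All steps take polynomial time. In finite precision, the rounding errors in each conditional mean can be made \(o(1)\), and they are absorbed by the margins \(\Delta/8\) and \(\Delta/2\) above.

\emph{Part (iii).}
Rejecting when \(M_T\ge4\) in (ii) gives \(\gpoly(g)\le\max\{1,D/2\}\), and (i) gives \(\gpoly(g)\ge1\). It remains to show that \(\gpoly(g)\ge(d+1)/2\) for every \(d<D(g)\).

Let \(k=mn+1\). For a clause \(\mathbf c\), let \(v_j\in\R^n\) have the entry \(e/\ell\) in position \(i\) for each literal \((i,e)\) in the \(j\)th group, and zeros elsewhere. Put \(x(\mathbf c)=(1,v_1,\dots,v_m)/(m+1)\), so that \(\|x(\mathbf c)\|_1=1\). Since \(a^\top v_j\) is the \(j\)th coordinate of \(y_a(\mathbf c)\), there are matrices \(B_a\) and \(B_0\), with entries bounded independently of \(n\), such that
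\[
B_ax(\mathbf c)=y_0+\rho y_a(\mathbf c),\qquad B_0x(\mathbf c)=y_0.
\]
Turn each pair \((\mathbf c,L)\) into one day of data \((x(\mathbf c),r,L)\). After the negligible change \eqref{eq:mix}, planted pairs give a null law with matrix \(B_a\), and unplanted pairs give an alternative law with matrix \(B_0\). A successful polynomial-time test with horizon \(O(k^\gamma)\), \(\gamma<(d+1)/2\), would contradict Lemma~\ref{lem:red}.
\end{proof}

\subsection{The AR-GARCH model}\label{app:ar}

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
\emph{Part (i).}
Rounding each \(\phi_i\) towards zero to a multiple of \(h\) changes the right side of \eqref{eq:ar} by at most \(2k^3h\). Take \(h=\bar pk^{-5}/8\). Lemma~\ref{lem:net} applies with \(\Delta=k^{-2}\), \(C=O(k^2)\), and \(\log N=O(k\log k)\). The horizon \(k^{10}\) suffices.

\emph{Part (ii).}
If \(q_t\) is reported, use Lemma~\ref{lem:net} with that single path. If \eqref{eq:loc} is added to the null, use Theorem~\ref{thm:ls} with \(x_t=(1,L_{t-1},\dots,L_{t-k-1})\), \(W=2\), and \(K=4k^2\). Then \(Y_t=L_t\), \(r_t/K\le1/4\), and \(C_t=O(k^6)\). Take \(T=k^{17}\) and \(\lambda_t=T^{-1/2}\). Under the alternative, \(\Delta_t\ge0\), so with probability at least \(0.8\) we have \(\log M_T(\lambda)\ge c\sqrt k-O(\log k)\) for a constant \(c>0\). Rejecting when a sufficiently accurate lower approximation of \(M_T(\lambda)\) is at least \(4\) gives a successful test. Validity does not depend on the accuracy of the guesses, and polynomially many digits suffice for the power bound.

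\emph{Part (iii).}
Suppose that a polynomial-time family with horizon \(O(k^\gamma)\) succeeds, and fix \(d>2\gamma\). On \([-1,1]^2\), let
\[
g(y)=y_1+\tfrac1{40}\sqrt{1+(10+y_2)^2},\qquad \xi=g(0)=\sqrt{101}/40\in(1/4,1/2).
\]
The hyperbola \(1600(\xi-y_1)^2=1+(10+y_2)^2\) has one branch through \((0,0)\), across which \(\xi-g\) changes sign. Its other branch passes through the interior point \((2\xi,0)\), where \(g>\xi\). By Example~\ref{ex:branch}, Lemma~\ref{lem:hard} applies, with \(\underline g=-1\) and \(\overline g=2\). We write the resulting pairs \((\mathbf c,L)\) into a series of losses.

\emph{Step 1: construction.}
Let \(n\) be large and \(k=8n\). Fix a bijection \(j(i,e)\) from the literals to the lags \(\{4,8,\dots,8n\}\). Divide time into blocks of \(20n\) days, and use one pair \((\mathbf c,L)\) per block. Let \(t^*\) be the last day of the block. Mark the days \(t^*-j(i,e)\) for the first \(\ell\) literals of \(\mathbf c\), and the days \(t^*-1-j(i,e)\) for the last \(\ell\).

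On an \emph{ordinary} day, report \(r_t=\max\{10,|L_{t-1}|/2\}\) and toss an independent coin. With probability \(\bar p\), set \(L_t=r_t\). Otherwise the day is \emph{low}, and we set \(L_t=-n^2\) if it is marked and \(L_t=-10\) if it is not. A block is \emph{clean} if all marked days, all days directly after them, and day \(t^*-1\) are low. These are \(4\ell+1\) distinct days before \(t^*\). Blocks are therefore clean independently, with probability \(p^{4\ell+1}\). On the last day of a clean block, report \(r\) and set \(L_{t^*}=L\). All other days are ordinary.

This construction does not use \(a\), and it satisfies \(|L_t|\le k^2\) and \(1\le r_t\le k^2\). We use the filtration generated by the losses. A block is clean exactly when it shows \(2\ell\) losses equal to \(-n^2\), each followed by \(-10\), and \(L_{t^*-1}=-10\). Hence the reports are predictable. In a clean block, the past also determines both groups of literals. The conditional law of \(L_{t^*}\) is then \(F_{y_a(\mathbf c)}\) for planted pairs and \(\bar F\) for unplanted pairs. On an ordinary day, the loss equals \(r_t\) with conditional probability \(\bar p\) and is otherwise at most \(-10\), so \(\ES_t=r_t\).

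\emph{Step 2: unplanted pairs give an alternative law.}
Reports are exact except on the last days of clean blocks, where they fall short by the constant \(\ES_p(\bar F)-r>0\). For \(T\ge k^2\), Chebyshev's inequality shows that the average shortfall is at least a constant multiple of \(1/k\), with probability tending to one uniformly in \(T\). Also \(\Pp(L_t>1/4\mid\F_{t-1})\ge\bar p\) on every day, because \(\bar F(\xi)=p\) and \(\xi>1/4\).

\emph{Step 3: planted pairs give a null law.}
Put \(\phi_{j(i,e)}=-ea_i/(\ell n^2)\), and let all other coefficients be zero. Then \(\|\phi\|_1=2/(\ell n)\). Write \(\widetilde q_t\) for the right side of the first equation in \eqref{eq:ar}.

A loss exceeding \(10\) in absolute value either equals \(-n^2\) or has half the absolute value of its predecessor. Each marked day thus starts at most one run of such losses, of length \(O(\log n)\) and total absolute size at most \(2n^2\). Any \(8n+1\) consecutive days meet the runs of at most one block. Hence
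\[
|\mu_t|\le\frac{2\ell\cdot2n^2}{\ell n^2}+10\|\phi\|_1\le5.
\]
On an ordinary day, this gives
\[
-5\le\widetilde q_t\le5+(6+|L_{t-1}|)/40\le r_t-1,
\]
so \(\widetilde q_t\) is a conditional \(p\)-quantile.

On the last day of a clean block, the only losses exceeding \(10\) in absolute value during the preceding \(8n+1\) days are the marked ones. The nonzero coefficients sit at multiples of four. Therefore the first \(\ell\) marked days enter \(\mu_{t^*}\) but not \(\mu_{t^*-1}\), and the last \(\ell\) enter \(\mu_{t^*-1}\) but not \(\mu_{t^*}\). It follows that
\[
(\mu_{t^*},\mu_{t^*-1})=y_a(\mathbf c)+O(1/n).
\]
Since \(L_{t^*-1}=-10\), we obtain \(\widetilde q_{t^*}=g(y_a(\mathbf c))+O(1/n)\). By Lemma~\ref{lem:hard}(a) and the finiteness of \(\Lambda\), this is a conditional \(p\)-quantile for large \(n\). Moreover, \(\ES_{t^*}\le r\) and \(\widetilde q_{t^*}\le r-1/2\).

Now apply \eqref{eq:mix}, with \(q=\widetilde q_t\), after every history that the construction can produce. After any other history, let \(L_t\) be uniform on \([\widetilde q_t-p,\widetilde q_t+\bar p]\) and report \(\max\{1,\widetilde q_t+1\}\). If the past losses are bounded by \(k^2\), then \(|\widetilde q_t|\le k^2-1\), so the bounds on losses and reports persist. The resulting law is in the null, and over \(T\) days it is within \(T2^{-k}\) of the constructed law in total variation.

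The assumed test therefore distinguishes \(O(n^\gamma)\) planted pairs from unplanted pairs with error probabilities at most \(1/4+o(1)\). This contradicts Lemma~\ref{lem:red}.
\end{proof}

\end{document}
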